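\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vth}{\boldsymbol{\theta}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\cir}[1]{\mbox{\textcircled{\scriptsize #1}}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{Definition}{Definition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\title{A Short Analysis of Dynamic Regret with Switching Cost\\ for Online Decision Making}
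\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhao et al.\ (2019) bounded the dynamic regret of online mirror descent under the switching cost $\norm{\x_{t+1}-\x_t}^\sigma$, $1\le\sigma\le2$. Their rate depends on $\sigma$ for Online Algorithms (OA). For Online Convex Optimization (OCO) it does not, and it has a matching lower bound. We give a short, self-contained proof of all three statements. The two upper bounds become a single argument, made of one telescoping identity and one sign test. It needs no stability lemma, no Young inequality and no restriction on the learning rate. The lower bound uses two points of the domain, and allows the budget of dynamics to grow with the horizon. As a by-product, we obtain the minimax rate for OA, which improves the original bound for every $\sigma>1$.
\end{abstract}

\noindent\textbf{Keywords:} dynamic regret, switching cost, online mirror descent, lookahead, minimax rates.

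\section{Introduction}

In online decision making, a method chooses a decision $\x_t$ at each of $T$ rounds. It pays an \textit{operating cost} $f_t(\x_t)$, and a \textit{switching cost} whenever it moves. Two settings are distinguished by the order of events.
\begin{itemize}
\item In Online Algorithms (OA), $f_t$ is revealed before $\x_t$ is chosen.
\item In Online Convex Optimization (OCO), $f_t$ is revealed afterwards.
\end{itemize}
Zhao, Zhao, Zhang, Zhu, Liu and Yin \cite{source} compare the two settings under the switching cost $\norm{\x_{t+1}-\x_t}^\sigma$, against reference sequences of path length at most $D$. Their main result has three parts. Mirror descent has regret $\mathcal{O}(T^{\frac1{\sigma+1}}D^{\frac\sigma{\sigma+1}})$ in OA for $D\ge1$. It has regret $\mathcal{O}(\sqrt{TD}+\sqrt T)$ in OCO. No OCO method has a better rate. The proof uses three lemmas and then a separate derivation for each part. This raises two questions.
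\begin{itemize}
\item \textit{Can one argument cover both settings?}
\item \textit{At which step does $\sigma$ disappear from the OCO bound?}
\end{itemize}

The two algorithms of \cite{source} compute the same iterates, and differ only in which end of each step they play. A step of length $s$ costs $\mathcal{O}(s^p)$ in switching cost and linearization error together, where $p=\sigma$ for OA and $p=1$ for OCO. With learning rate $\lambda$, the same step earns a credit of order $s^2/\lambda$. Hence \textit{long steps pay for themselves, and short steps are cheap}, so we never have to bound how far the method moves. Our contributions are the following.
\begin{itemize}
\item We derive both upper bounds of \cite{source}, for the original algorithms and learning rates and for any norm, from one short lemma.
\item We prove the lower bound of \cite{source} by a scalar computation, for every domain and the whole meaningful range of $D$.
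\item With the same tools, we show that the minimax regret for OA has order $T^{1-\sigma/2}(1+D)^{\sigma/2}$. The first two items do not depend on this one.
\end{itemize}

Section~\ref{sec:related} discusses earlier proofs. Sections~\ref{sec:prelim} and~\ref{sec:form} fix the assumptions, the regret and the algorithms. Section~\ref{sec:theory} states the theorems and explains what has been simplified, and Section~\ref{sec:concl} concludes. The appendix contains all proofs.

\section{Related work}
\label{sec:related}

We recall the closest results and identify the ideas that we borrow.

\subsection{Dynamic regret without switching cost}

Path-length bounds go back to Zinkevich \cite{zinkevich}. Versions for mirror descent appear in \cite{hall,gyorgy}, and \cite{orabona} gives a textbook account. The usual analysis rests on the three-point identity for Bregman divergences \cite{chenteboulle,beck}. Our identity \eqref{eq:identity} is a rearrangement of it that lets the reference point move, and the resulting inequality \eqref{eq:linear} is known in substance. In the Euclidean case this is the summation by parts used in \cite{zinkevich,ader}.

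The lower bound $\Omega(\sqrt{TD}+\sqrt T)$ without switching cost is proved in \cite{ader,pog}. Both papers split the rounds into blocks. The first then invokes the value of the static game from \cite{abernethy}. The second uses random sign vectors and a computation with binomial coefficients, and \cite{source} adapts its construction. We keep the blocks and the random signs, and estimate the random walk by the classical fourth-moment proof of Khintchine's inequality.

\subsection{Dynamic regret with switching cost}

For OCO, the shortest route we know adds a stability lemma, which bounds each step, to the usual regret analysis; see \cite[Theorem~15 and Lemma~16]{memory}. This gives a term of order $\lambda T$, which is too large for the OA bound when $\sigma>1$. For that bound, \cite{source} combines a stability lemma with a cancellation that requires a small learning rate.

For OA, the two extreme exponents have also been treated with other algorithms. For $\sigma=1$, the rate $\sqrt{TD}$ is obtained in \cite{obd}, and \cite{revisit} proves a matching lower bound in a dimension that grows with $T/(1+D)$. For $\sigma=2$, the greedy algorithm has regret $\mathcal{O}(1+D)$ \cite{robd,revisit2}.

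Charging the switching cost to the negative quadratic term is an existing idea. It occurs in analyses of the greedy algorithm \cite{robd,revisit}, and in the OCO proof of \cite{source}, where it is carried out by Young's inequality and an exact scalar maximization. We charge the linearization error in the same operation, and look only at the sign of what remains. This is what merges the two settings and removes the other steps.

\section{Preliminaries}
\label{sec:prelim}

\subsection{The two settings}

Decisions lie in a compact convex set $\Xcal\subset\mathbb{R}^d$. The decision $\x_t$ may depend on $f_1,\dots,f_t$ in OA, and only on $f_1,\dots,f_{t-1}$ in OCO. Our lower bounds also allow randomized methods, whose regret is then taken in expectation.

\subsection{Notations and assumptions}

\begin{itemize}
\item $\norm{\cdot}$ is any norm, and gradients are measured in its dual $\norm{\cdot}_*$. The diameter of $\Xcal$ is $r>0$.
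\item $B_\Phi(\x,\y)=\Phi(\x)-\Phi(\y)-\ip{\nabla\Phi(\y),\x-\y}$ is the Bregman divergence of a differentiable function $\Phi$.
\item The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive factors that depend only on $G,L,\mu,R,\sigma$ and, in lower bounds, on $r$. They never depend on $T$, $D$ or $d$.
\end{itemize}

\begin{Assumption}
\label{ass}
There are positive constants $G,L,\mu,R$ such that, for all $\x,\y\in\Xcal$ and all $t$:
\begin{itemize}
\item $f_t$ is convex, $\norm{\nabla f_t(\x)}_*\le G$ and $\norm{\nabla f_t(\x)-\nabla f_t(\y)}_*\le L\norm{\x-\y}$;
\item $B_\Phi(\x,\y)\ge\frac\mu2\norm{\x-\y}^2$ and $\norm{\nabla\Phi(\x)}_*\le G$;
\item $\norm{\x-\y}\le R$.
\end{itemize}
\end{Assumption}
These are the assumptions of \cite{source}, except that we do not use its condition $B_\Phi\le R^2$. We write $\Fcal$ for the class of losses satisfying the first item.

\section{Dynamic regret with generalized switching cost}
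\label{sec:form}

The definitions and algorithms in this section are those of \cite{source}.

\subsection{Formulation}

Fix $1\le\sigma\le2$ and a budget of dynamics $D\ge0$. For sequences $\y_{1:T}$ in $\Xcal$, put
\[
\cost(\y_{1:T})=\sum_{t=1}^T f_t(\y_t)+\sum_{t=2}^T\norm{\y_t-\y_{t-1}}^\sigma,
\qquad
\Lcal_D^T=\Big\{\y_{1:T}:\sum_{t=2}^T\norm{\y_t-\y_{t-1}}\le D\Big\}.
\]
\begin{Definition}
A method $A$ that plays $\x_{1:T}$ has regret
$\Rcal_D^A=\cost(\x_{1:T})-\min_{\y_{1:T}\in\Lcal_D^T}\cost(\y_{1:T})$.
\end{Definition}
Assumption~\ref{ass} gives the trivial bound
\begin{equation}
\label{eq:trivial}
\Rcal_D^A\le(GR+R^\sigma)\,T\qquad\text{for every method }A.
\end{equation}

\subsection{Algorithm}

From any $\z_0\in\Xcal$, mirror descent with learning rate $\lambda>0$ computes
\begin{equation}
\label{eq:update}
\g_t=\nabla f_t(\z_{t-1}),\qquad
\z_t=\argmin_{\z\in\Xcal}\ \ip{\g_t,\z-\z_{t-1}}+\frac1\lambda B_\Phi(\z,\z_{t-1}).
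\end{equation}
MD-OA plays $\x_t=\z_t$, and MD-OCO plays $\x_t=\z_{t-1}$. These are Algorithms~1 and~2 of \cite{source}, where $\lambda$ is called $\gamma$ and $\eta$, respectively.

\section{Theoretical analysis}
\label{sec:theory}

\subsection{Bounds for dynamic regret with switching cost}

Assumption~\ref{ass} is in force throughout, and each supremum is over $\{f_t\}_{t=1}^T\in\Fcal^T$. The first three theorems are the results of \cite{source}, with the same numbering.

\begin{Theorem}
\label{thm:oa}
If $D>0$ and $\lambda=\min\{\mu/L,\,(D/T)^{\frac1{\sigma+1}}\}$, then
\[
\sup\Rcal_D^{\textup{MD-OA}}\lesssim T^{\frac1{\sigma+1}}D^{\frac\sigma{\sigma+1}}+T^{\frac1{\sigma+1}}D^{-\frac1{\sigma+1}}.
\]
\end{Theorem}

\begin{Theorem}
\label{thm:oco}
If $\lambda=\min\{\mu/4,\,\sqrt{(D+G)/T}\}$, then
\[
\sup\Rcal_D^{\textup{MD-OCO}}\lesssim\sqrt{TD}+\sqrt T.
\]
\end{Theorem}

\begin{Theorem}
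\label{thm:lower}
If $0\le D\le RT$, then every OCO method $A$ satisfies
\[
\sup\Rcal_D^A\gtrsim\sqrt{TD}+\sqrt T.
\]
\end{Theorem}

\begin{Remark}
The condition $D\le RT$ loses nothing. No sequence has a longer path, and by \eqref{eq:trivial} the bound cannot hold as $D/T\to\infty$. The argument in \cite{source} discards a term $D^\sigma$ as a constant, so it addresses a fixed $D$. Theorem~\ref{thm:lower} is uniform in $D$.
\end{Remark}

A different learning rate improves Theorem~\ref{thm:oa}, and the improved bound is optimal.

\begin{Theorem}
\label{thm:sharp}
If $T\ge2$ and $0\le D\le RT$, then, with the infimum taken over OA methods,
\[
\inf_A\,\sup\Rcal_D^A\asymp T^{1-\frac\sigma2}(1+D)^{\frac\sigma2}.
\]
MD-OA attains this rate with $\lambda=\frac{\mu}{2+LR^{2-\sigma}}\big(\frac{1+D}{T}\big)^{1-\frac\sigma2}$.
\end{Theorem}

\begin{Remark}
The rate for $\sigma=1$ and the upper bound for $\sigma=2$ agree with \cite{obd,robd,revisit,revisit2}. We have not seen the intermediate rates stated before. Theorem~\ref{thm:sharp} shows that the dependence on $\sigma$ observed in \cite{source} belongs to the OA problem itself, already in dimension one.
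\end{Remark}

\subsection{Insights}

\textbf{The settings differ in one exponent.} Mirror descent controls the linearized loss at the new point $\z_t$. Passing to the true loss at the played point creates an error, shown in Table~\ref{tab}. In OA this error is of second order, and the switching cost dominates it. In OCO it is of first order, and it dominates the switching cost. This is where $\sigma$ disappears.

\begin{table}[h]
\centering
\begin{tabular}{c|c|c|c|c}
\hline
Algorithm & Plays & Linearization error & Switching cost & Exponent $p$ of the sum\\
\hline\hline
MD-OA & $\z_t$ & $\le Ls^2/2$ & $s^\sigma$ & $\sigma$\\
MD-OCO & $\z_{t-1}$ & $\le Gs$ & $s^\sigma$ & $1$\\
\hline
\end{tabular}
\caption{The cost of a step of length $s$.}
\label{tab}
\end{table}

\noindent\textbf{Several steps of the earlier proofs are unnecessary.}
\begin{itemize}
\item The stability lemma (\cite[Lemma~3]{source}, \cite[Lemma~16]{memory}), the cancellation under $\lambda\le\mu/L$, Young's inequality and the scalar maximization under $\lambda\le\mu/4$ are all replaced by one sign test.
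\item The one-step inequality and the drift estimate \cite[Lemmas~1 and~2]{source} are replaced by the single identity \eqref{eq:identity}.
\item The lower bound needs no recentering of the decisions, no comparison of norms, no separate half of the horizon for the $\sqrt T$ term, and no known minimax value.
\end{itemize}

\section{Conclusion and future work}
\label{sec:concl}

Both upper bounds of \cite{source} are instances of the estimate $(1+D)/\lambda+T\lambda^p$, and its lower bound already holds on a segment. The learning rates above use the budget $D$. For $\sigma=1$ this knowledge can be removed by aggregating several learning rates \cite{revisit}, and for $\sigma=2$ Theorem~\ref{thm:sharp} does not need it. We have not studied adaptation to $D$ in OA for $1<\sigma<2$.

\appendix
\section*{Proofs}

\begin{Lemma}
\label{lem}
Write $s_t=\norm{\z_t-\z_{t-1}}$. Let $(p,K)=(\sigma,\,1+\frac L2R^{2-\sigma})$ if $A$ is MD-OA, and $(p,K)=(1,\,G+R^{\sigma-1})$ if $A$ is MD-OCO. For every $\lambda>0$,
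\[
\Rcal_D^A\ \le\ \frac{G(D+2R)}\lambda+\sum_{t=1}^T\Big(Ks_t^p-\frac\mu{2\lambda}s_t^2\Big)\ \lesssim\ \frac{1+D}\lambda+T\lambda^p.
\]
\end{Lemma}

\begin{proof}
Fix $\y_{1:T}\in\Lcal_D^T$, and put $\y_0=\z_0$ and $\vth_t=\nabla\Phi(\z_t)$. Let $P_t=\Phi(\z_t)+\ip{\vth_t,\y_t-\z_t}$ be the tangent of $\Phi$ at $\z_t$, evaluated at $\y_t$. Expanding the definitions gives
\begin{align}
P_t-P_{t-1}
&=\ip{\vth_t-\vth_{t-1},\y_t-\z_t}+\ip{\vth_{t-1},\y_t-\y_{t-1}}+B_\Phi(\z_t,\z_{t-1})\label{eq:identity}\\
&\overset{\cir{1}}{\ge}\lambda\ip{\g_t,\z_t-\y_t}-G\norm{\y_t-\y_{t-1}}+\frac\mu2s_t^2.\nonumber
\end{align}
Step \cir{1} is termwise. The first term uses the optimality condition $\ip{\lambda\g_t+\vth_t-\vth_{t-1},\y_t-\z_t}\ge0$ for \eqref{eq:update}, and the other two use Assumption~\ref{ass}. Now sum over $t$. The path $\y_{0:T}$ has length at most $D+R$, and $P_T-P_0\le\Phi(\y_T)-\Phi(\z_0)\le GR$. Therefore
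\begin{equation}
\label{eq:linear}
\sum_{t=1}^T\ip{\g_t,\z_t-\y_t}\le\frac{G(D+2R)}\lambda-\frac\mu{2\lambda}\sum_{t=1}^Ts_t^2.
\end{equation}

By convexity of $f_t$,
\[
f_t(\x_t)-f_t(\y_t)\le\ip{\g_t,\z_t-\y_t}+e_t,\qquad
e_t:=f_t(\x_t)-f_t(\z_{t-1})-\ip{\g_t,\z_t-\z_{t-1}}.
\]
If $\x_t=\z_t$, then $e_t\le\frac L2s_t^2$ by smoothness. If $\x_t=\z_{t-1}$, then $e_t\le Gs_t$. Since $s_t\le R$, both cases give $e_t+s_t^\sigma\le Ks_t^p$. The switching cost of $A$ is at most $\sum_ts_t^\sigma$, and that of $\y_{1:T}$ is nonnegative. So \eqref{eq:linear} yields the first inequality of the lemma.

For the second, a summand is positive only if $\frac\mu{2\lambda}s_t^2<Ks_t^p\le KR^{p-1}s_t$. In that case $s_t\lesssim\lambda$, and the summand is at most $Ks_t^p\lesssim\lambda^p$.
\end{proof}

\noindent\textbf{Proof to Theorems~\ref{thm:oa} and~\ref{thm:oco}:}
\begin{proof}
If $D>RT$, both bounds follow from \eqref{eq:trivial}. If $D\le RT$, the prescribed learning rates satisfy $\lambda\asymp(D/T)^{\frac1{\sigma+1}}$ and $\lambda\asymp\sqrt{(1+D)/T}$, respectively. Substituting them into Lemma~\ref{lem}, with $p=\sigma$ and $p=1$, gives the two bounds.
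\end{proof}

\noindent\textbf{Proof to Theorem~\ref{thm:lower}:}
\begin{proof}
A sum $S$ of $n$ independent uniform signs has $\EE S^2=n$ and $\EE S^4\le3n^2$. H\"older's inequality $(\EE S^2)^3\le(\EE|S|)^2\,\EE S^4$ thus gives
\begin{equation}
\label{eq:walk}
\EE|S|\ge\sqrt{n/3}.
\end{equation}
Take $\va,\vb\in\Xcal$ at distance $r$, and $\vv$ with $\norm{\vv}_*=1$ and $\ip{\vv,\va-\vb}=r$. The function $\ell(\x)=\ip{\vv,\x-\frac{\va+\vb}2}$ equals $r/2$ at $\va$ and $-r/2$ at $\vb$. Let $f_t=G\epsilon_t\ell\in\Fcal$, with independent uniform signs $\epsilon_t$. In OCO, $\x_t$ is independent of $\epsilon_t$, so $\EE\cost(\x_{1:T})\ge0$.

Put $\kappa=\min\{1,(Gr^{1-\sigma}/10)^2\}$ and $N=\max\{1,\lceil\kappa D/R\rceil\}\le T$. Split the rounds into $N$ consecutive blocks, each of length at least $\lfloor T/N\rfloor\ge T/(2N)$. On each block, let $\y_t$ be the better of $\va$ and $\vb$. Its operating cost on the block is $-\frac{Gr}2|S|$, where $S$ is the sum of the signs there. Its path length is at most $(N-1)r\le D$. Hence
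\[
\sup\Rcal_D^A\ \ge\ -\EE\cost(\y_{1:T})
\ \overset{\cir{1}}{\ge}\ \frac{Gr}5\sqrt{NT}-(N-1)r^\sigma
\ \overset{\cir{2}}{\ge}\ \frac{Gr}{10}\sqrt{NT}
\ \gtrsim\ \sqrt{TD}+\sqrt T.
\]
Step \cir{1} applies \eqref{eq:walk} to each block and uses $2\sqrt6<5$. Step \cir{2} uses $N-1\le\min\{N,\kappa T\}\le\sqrt{\kappa NT}$. The last step uses $N\ge\max\{1,\kappa D/R\}$.
\end{proof}

All three theorems of \cite{source} are now proved. What follows concerns only the additional result.

\medskip
\noindent\textbf{Proof to Theorem~\ref{thm:sharp}:}
\begin{proof}
\textit{Upper bound.} Put $\rho=\sqrt{(1+D)/T}$, so that $\lambda=\frac\mu{2K}\rho^{2-\sigma}$. Each summand in Lemma~\ref{lem} equals $K(s_t^\sigma-\rho^{\sigma-2}s_t^2)$. It is nonpositive if $s_t\ge\rho$, and at most $K\rho^\sigma$ otherwise. Thus
\[
\Rcal_D^{\textup{MD-OA}}\lesssim(1+D)\rho^{\sigma-2}+T\rho^\sigma=2\,T^{1-\frac\sigma2}(1+D)^{\frac\sigma2}.
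\]

\textit{Lower bound.} We flatten the losses of the previous proof, so that reacting to a revealed sign gains little. Put $c=\min\{1,GR^{1-\sigma}\}$, $n_0=\lceil256/c^2\rceil$, and
\[
N=\max\Big\{1,\Big\lfloor\frac D{2n_0R}\Big\rfloor\Big\},\qquad
n=\Big\lfloor\frac T{2N}\Big\rfloor,\qquad
h=\frac r{8\sqrt n},\qquad
\delta=ch^{\sigma-1}\le G.
\]
Since $T\ge2$ and $D\le RT$, we have $n\ge1$, and $n\ge n_0$ whenever $N>1$. Form $N$ blocks, each with $n$ idle rounds ($f_t=0$) followed by $n$ active rounds ($f_t=\delta\epsilon_t\ell$). Any remaining rounds are idle.

In an active round, $\x_{t-1}$ is independent of $\epsilon_t$, so $\EE f_t(\x_{t-1})=0$. With $s=\norm{\x_t-\x_{t-1}}$,
\[
f_t(\x_t)-f_t(\x_{t-1})+s^\sigma\ge s^\sigma-\delta s\ge-\delta h,
\]
because $s^\sigma\ge\delta s$ when $s\ge h$. Idle rounds have nonnegative cost. Hence $\EE\cost(\x_{1:T})\ge-Nn\delta h$.

Let $\y_t$ be the better of $\va$ and $\vb$ on the active part of each block. It starts at the first of these points, and travels to each later one in $n$ equal steps during the idle rounds. Its path length is at most $(N-1)r\le D$. By \eqref{eq:walk}, its expected operating cost per block is at most $-\frac{\delta r}2\sqrt{n/3}\le-2n\delta h$. It travels only if $N>1$. In that case $8/\sqrt n\le c/2\le1$, so each trip costs at most
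\[
n(r/n)^\sigma=nh^\sigma(8/\sqrt n)^\sigma\le\tfrac12n\delta h.
\]
Combining these estimates, and using $n\asymp T/N$ and $N\asymp1+D$, we obtain
\[
\sup\Rcal_D^A\ \ge\ \big(-1+2-\tfrac12\big)Nn\delta h\ \asymp\ Nn^{1-\frac\sigma2}\ \asymp\ T^{1-\frac\sigma2}(1+D)^{\frac\sigma2}.\qedhere
\]
\end{proof}

\end{document}
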